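# Robustness of Nonlinear Predictor Feedback to Delay Perturbations of Small Average and Arbitrary Rate, Beyond Exponential Stabilizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear predictor feedback is known to tolerate unknown time- and state-dependent delay perturbations if the delay-free loop is exponentially stable, the perturbation is small, and its rate is small. We relax all three requirements for locally Lipschitz plants and feedbacks. The perturbation may be discontinuous and have any prescribed amplitude, provided its moving average is small. The delay-free loop need only remain asymptotically stable under disturbances that are small relative to a gauge of its control rate. The perturbed loop then inherits the corresponding decay estimate. For analytic, time-invariant, single-input loops satisfying a controllability condition, this requirement is also necessary for a positive margin against measurable delay perturbations. Under exponential stability we also treat bounded stationary random perturbations of small mean. Two examples are given.

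## 1 Introduction

A controller that acts through a network faces a delay that is usually close to a nominal value, but jumps during congestion and may depend on the plant state. Predictor feedback [2], [3] compensates the nominal value. One then needs to know which fluctuations, and which nominal designs, leave the loop stable.

Bekiaris-Liberis and Krstic [1, Theorem 1] proved local asymptotic stability for forward complete, locally exponentially stabilized plants, when the perturbation, its time derivative and its gradient are uniformly small near the origin. They allow smallness on average only for linear plants and state-independent perturbations, and they leave stochastic perturbations open.

For linear plants, the rate restriction was removed in [4]; see also [5] and, for measured delays, [6]. Nonlinear plants with uncertain delays are studied in [7], [8], [9]. Finite-state Markov delays are treated in [10] (nonlinear plants, narrow delay range) and [11] (linear plants, closeness on average). Without exponential stability, results on small uncompensated delays include practical stability [12] and asymptotic stability of homogeneous systems [13]. We know of no earlier general criterion for the delay-robustness of predictor feedback built on a non-exponential design.

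We give such a criterion, for perturbations of arbitrary rate and small moving average (Section 2). It covers the loops of [1], and also every asymptotically stable, time-invariant $C^2$ loop whose only critical eigenvalue is a simple zero. Compact subsets of the nominal region of attraction are retained as the average decreases. The criterion is exact for analytic, time-invariant, single-input loops under a controllability condition (Section 3). For exponentially stable designs we obtain a pathwise estimate that applies to random perturbations (Section 4). Section 5 contains examples.

As in [4], we work with the differential equation of the predictor state. We compare its solutions with those of a delay-free differential inclusion. This is in the spirit of the Ryabov–Driver theory of small delays [14], [15], although here neither the delay nor its perturbation is small.

*Notation:* $|\cdot|$ is the Euclidean norm, and the classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [16]. $\mathcal L_F$ is the Lie derivative along $F$. Constants $C$, and those in $O(\cdot)$, may change from line to line but do not depend on the solution, the perturbation or the initial time. Differential relations hold almost everywhere.

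## 2 Robustness to delay perturbations of small moving average for nonlinear systems

We consider, for $t\ge t_0\ge0$, the plant

$$\dot X(t)=f\big(X(t),U^\delta(t)\big),\qquad U_i^\delta(t)=U_i\big(t-D-\delta_i(t,X(t))\big),\quad i=1,\dots,m, \tag{1}$$

where $X\in\mathbb R^n$ and $D>0$, under the nominal predictor feedback

$$U(t)=\kappa(t+D,P(t)),\qquad P(t)=p_t(t), \tag{2}$$

$$p_t(\theta)=X(t)+\int_{t-D}^{\theta}f(p_t(s),U(s))\,ds. \tag{3}$$

The unknown perturbation $\delta$ is Borel measurable, with $D+\delta_i\ge0$. Fix any $H>0$ and put $\tau=D+H$. A measurable function $\gamma:\mathbb R_+\to[0,H]$ is an *envelope of $\delta$ of radius $R$* if $|\delta(t,\xi)|\le\gamma(t)$ whenever $|\xi|\le R$.

An initial condition consists of $X(t_0)$ and a bounded Borel history $U$ on $[t_0-\tau,t_0)$. We use the norm

$$\Pi(t)=|X(t)|+\sup_{t-\tau\le\theta<t}|U(\theta)|. \tag{4}$$

A solution has $X$ locally absolutely continuous and $U$ continuous for $t\ge t_0$. Solutions need not be unique, so our estimates are asserted for every solution on its whole interval of existence. The delay-free closed loop is $\dot Z=F(t,Z)$, where $F(t,\xi)=f(\xi,\kappa(t,\xi))$.

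**Assumption 1.** The map $f$ is locally Lipschitz and $f(0,0)=0$. The map $\kappa$ is Lipschitz on $\mathbb R_+\times\mathcal B$ for every ball $\mathcal B$, and $\kappa(t,0)=0$. There are $L\ge1$ and a Lipschitz function $\nu\ge0$, defined near the origin with $\nu(0)=0$, such that along the solutions of $\dot Z=F(t,Z)$ near the origin

$$\Big|\frac{d}{dt}\kappa(t,Z)\Big|+\Big|\frac{d}{dt}\nu(Z)\Big|\le L\,\nu(Z). \tag{5}$$

We call $\nu$ a *gauge* of the control rate. One can take $\nu(\xi)=|\xi|$ if $|\partial_t\kappa|\le C|\xi|$ near the origin, as in [1]. One can take $\nu=|F|$ if $\kappa$ is time-invariant.

If $f$ and $\kappa$ are time-invariant and real analytic near the origin, there is a finer choice. The ring of analytic germs is Noetherian, so the ideal generated by the components of $\mathcal L_F^j\kappa$, $j\ge1$, is generated by those with $j\le N$, for some $N\ge1$. (This argument is standard in observability theory [17].) Then

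$$\nu(\xi)=\sum_{j=1}^N|\mathcal L_F^j\kappa(\xi)| \tag{6}$$

satisfies $|\mathcal L_F^j\kappa|\le C_j\nu$ near the origin for each $j\ge1$, and is therefore a gauge.

**Assumption 2.** There are $\eta,r>0$ and $\beta\in\mathcal{KL}$ such that every absolutely continuous solution of

$$|\dot Z(s)-F(s,Z(s))|\le\eta\,\nu(Z(s)) \tag{7}$$

with $s_0\ge0$ and $|Z(s_0)|\le r$ satisfies $|Z(s)|\le\beta(|Z(s_0)|,s-s_0)$ for $s\ge s_0$.

This assumption involves no delay. It can be checked as follows.

**Proposition 1.** *Under Assumption 1, Assumption 2 holds in each of these cases.*

*(a) The delay-free loop is locally exponentially stable, uniformly in the initial time. Then $\beta$ can be taken exponential.*

*(b) $F$ is time-invariant, and for some $\eta>0$ a positive definite $C^1$ function $V$ satisfies*

$$\nabla V(\xi)F(\xi)<-\eta\,|\nabla V(\xi)|\,\nu(\xi)\quad\text{for all small }\xi\ne0. \tag{8}$$

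*(c) $F$ is time-invariant and $C^2$, $\nu=|F|$, the origin is asymptotically stable, and $F'(0)$ has a simple zero eigenvalue with all other eigenvalues in the open left half-plane.*

**Proof.** See Appendix C. ∎

For $\nu=|F|$, inequality (8) is the angle condition of descent methods [18].

**Theorem 1.** *Consider the closed loop (1)–(3) under Assumptions 1 and 2. For all $D,H>0$ there are $\varepsilon,c>0$ and $C\ge1$ with the following properties.*

*(a) Suppose that $\delta$ has an envelope $\gamma$ of some radius $R$ with*

$$\int_t^{t+1}\gamma(s)\,ds\le\varepsilon\quad\text{for all }t\ge t_0. \tag{9}$$

*Then every solution with $\Pi(t_0)\le c$ and $C\beta(C\Pi(t_0),0)<R$ satisfies*

$$\Pi(t)\le C\beta\big(C\Pi(t_0),t-t_0\big),\qquad t\ge t_0. \tag{10}$$

*(b) Fix $t_0$. Let $\mathcal S$ be a set of initial conditions with continuous histories, compact in the norm (4), from each of which the loop with $\delta=0$ satisfies $\Pi(t)\to0$. There are $\varepsilon_{\mathcal S},R_{\mathcal S}>0$ such that, for all $\delta$ having an envelope of radius $R_{\mathcal S}$ that satisfies (9) with $\varepsilon_{\mathcal S}$, the solutions from $\mathcal S$ are uniformly bounded and $\Pi(t)\to0$ uniformly.*

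In both parts, solutions exist for all $t\ge t_0$ if $\delta$ depends only on $t$, or if $\delta$ is continuous in $\xi$ and $U$ is continuous on $[t_0-\tau,t_0]$ (Appendix A).

To compare with [1], let $|\delta(t,\xi)|\le c_1+\hat\mu(|\xi|)$, where $c_1<\min\{\varepsilon,H\}$ and $\hat\mu\in\mathcal K_\infty$ is arbitrary. Then (9) holds for small $R$. Under the assumptions of [1], Proposition 1(a) and (10) give local exponential stability with no condition on $\delta_t$ or $\nabla\delta$. The functional used in [1] contains $\ddot U$, which need not exist for the perturbations allowed here. The first derivative is still controlled, since $|\dot U(t)|\le C\Pi(t)$ by (12) and (15) below.

We now localize the problem. Fix $\varrho>0$ such that (5) holds for $|Z|\le\varrho$, and decrease $r$ so that $\beta(r,0)<\varrho$. In $f$, $\kappa$ and $\nu$, replace $\xi$ by its projection on the ball of radius $\varrho$. In $f$, also replace $u$ by its projection on a ball containing $[-\varrho,\varrho]^m$ and the range of the new $\kappa$.

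This *modified system* is globally Lipschitz and still satisfies Assumption 2. Enlarge $L$ so that it is a Lipschitz constant of $f$, $\kappa(t,\cdot)$, $F(t,\cdot)$ and $\nu$. The original and modified loops coincide as long as the initial history and the continuous function

$$\Omega(t)=\max\Big\{|U(t)|,\ \max_{t-D\le\theta\le t}|p_t(\theta)|\Big\}$$

are smaller than $\varrho$. Lemmas 1–4 concern the modified system with a measurable signal $\delta(t)$ satisfying $|\delta(t)|\le\gamma(t)\le H$. We write $\tilde u(t)=U^\delta(t)-U(t-D)$.

**Lemma 1.** *There is a unique solution on $[t_0,\infty)$, and $\Omega\le C\Pi$. Let $(X',U')$ be the solution for another signal $\delta'$ and an initial condition at distance $\Delta_0$. Then on $[t_0,t_0+T]$*

$$|U(t)-U'(t)|+\max_{t-D\le\theta\le t}|p_t(\theta)-p'_t(\theta)|\le C_T\Big(\Delta_0+\int_{t_0}^{t_0+T}|U^{\delta'}-U^\delta|\,ds\Big). \tag{11}$$

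*Moreover, $P$ is locally Lipschitz and*

$$\dot P=F(t+D,P)+d,\qquad |d|\le Le^{LD}|\tilde u|. \tag{12}$$

*Where $f$ is $C^1$,*

$$d(t)=\Phi(t)\big[f(X(t),U^\delta(t))-f(X(t),U(t-D))\big], \tag{13}$$

*where $\Phi(t)$ is the transition matrix of $f_\xi(p_t(\theta),U(\theta))$ from $\theta=t-D$ to $\theta=t$.*

**Proof.** See Appendix A. ∎

The memory of the loop will be summarized by one scalar variable $w$. Put $a=L+2$, $t_1=t_0+2\tau$, and

$$v(t)=\nu(P(t)),\qquad w(t)=\int_{t_0}^te^{-a(t-s)}|d(s)|\,ds. \tag{14}$$

In Lemmas 2–4 we work on an interval $[t_0,T]$ on which $|P|<\varrho$. By (12), $P(t+h)$ differs by $hd(t)+o(h)$ from the delay-free solution issued from $P(t)$. Hence (5) gives

$$|\dot U|\le L(v+|d|),\qquad |\dot v|\le L(v+|d|). \tag{15}$$

**Lemma 2.** *There is a constant $M\ge1$ such that*

$$\Pi(t)+|P(t)|+w(t)\le M\Pi(t_0),\qquad t\le t_1, \tag{16}$$

$$\Pi(t)\le M\big(|P(t)|+w(t)\big),\qquad t\ge t_1, \tag{17}$$

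$$|d(t)|\le M\gamma(t)\big(v(t)+w(t)\big),\qquad t\ge t_1. \tag{18}$$

**Proof.** See Appendix B. ∎

Next we show that $w$ decays rapidly until it is small relative to $v$, and then stays so.

**Lemma 3.** *Let $T\ge t_1$ and $0<q\le1/2$, and let (9) hold with $\varepsilon=q/(10LM)$. Let $t^*$ be the first time in $[t_1,T]$ at which $w\le qv$, or $t^*=T$ if there is none. Then*

$$w(t)\le w(t_1)e^{1-(L+1)(t-t_1)}\ \text{ on }[t_1,t^*],\qquad w(t)\le2qv(t)\ \text{ on }(t^*,T]. \tag{19}$$

**Proof.** On $[t_1,t^*)$ we have $v+w\le2w/q$, so (18) gives $\dot w\le(-a+2M\gamma/q)w$. Since $\int_{t_1}^t\gamma\le\varepsilon(1+t-t_1)$ and $2M\varepsilon/q\le1$, the first bound follows.

Let $t^*<T$. If $v(t^*)=0$, then $w(t^*)=0$. Both then remain zero, because $\frac d{dt}(v+w)\le C(v+w)$ by (15) and (18).

Otherwise put $y=w/v$. As long as $v>0$ and $y\le2q\le1$, we have $|d|\le2M\gamma v$ and $\dot v\ge-L(1+2M\gamma)v$. Thus $v$ cannot reach zero, and

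$$\dot y\le-ay+2M\gamma+L(1+2M\gamma)y\le-2y+4LM\gamma.$$

It follows that $y\le q+4LM\varepsilon/(1-e^{-2})<3q/2$. So $y$ never reaches $2q$. ∎

**Lemma 4.** *Under the hypotheses of Lemma 3 with $q=\min\{1,\eta\}/(4(L+a))$, there is an absolutely continuous $Z$ on $[t_0,T]$ such that $|\dot Z-F(t+D,Z)|\le\eta\nu(Z)$ and*

$$|Z(t_0)|\le C\Pi(t_0),\qquad |P(T)|+w(T)\le3|Z(T)|+C\Pi(t_0)e^{-L(T-t_0)}. \tag{20}$$

**Proof.** We use a change of variables from averaging theory [16, Section 10.6]. Let

$$z(t)=\int_{t_0}^te^{-a(t-s)}d(s)\,ds,\qquad Y=P-z.$$

Then $|z|\le w$ and $\dot Y=F(t+D,P)+az$, so

$$|\dot Y-F(t+D,Y)|\le(L+a)w. \tag{21}$$

On $(t^*,T]$, (19) gives $v\le\nu(Y)+Lw\le\nu(Y)+v/2$, and hence $w\le4q\nu(Y)$. By (21), $Y$ satisfies the required inequality there.

Set $Z=Y$ on $[t^*,T]$. On $[t_0,t^*]$, let $Z$ be the backward solution of $\dot Z=F(t+D,Z)$ with $Z(t^*)=Y(t^*)$. On this interval (16) and (19) give $w(s)\le C\Pi(t_0)e^{-(L+1)(s-t_0)}$. Gronwall's inequality, applied backward to (21), yields

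$$|Z(t_0)-Y(t_0)|\le(L+a)\int_{t_0}^{t^*}e^{L(s-t_0)}w(s)\,ds\le C\Pi(t_0).$$

Since $Y(t_0)=P(t_0)$, this proves the first bound in (20).

Finally, $Z(T)=Y(T)$, so $|P(T)|+w(T)\le|Z(T)|+2w(T)$. If $t^*<T$, then $w(T)\le4qL|Z(T)|\le|Z(T)|$. If $t^*=T$, the exponential bound on $w$ applies. ∎

**Proof of Theorem 1.** (a) Take $q$ from Lemma 4 and $\varepsilon=q/(10LM)$. Consider a solution on an interval $[t_0,T]$ on which $\Omega<\varrho$ and $|X|<R$. For small $c$ these inequalities hold at $t_0$. On this interval the solution solves the modified system with the signal $t\mapsto\delta(t,X(t))$, so the lemmas apply.

Let $c$ be so small that $|Z(t_0)|\le r$ in (20). By (17), (20) and Assumption 2 if $T\ge t_1$, and by (16) otherwise,

$$\Pi(T)\le C\beta(C\Pi(t_0),T-t_0)+C\Pi(t_0)e^{-L(T-t_0)}.$$

Delay-free solutions satisfy (7) and $|\dot Z|\le L|Z|$, so $\beta(s,t)\ge se^{-Lt}$ for $s\le r$. The last term is therefore absorbed, which gives (10) at $T$.

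Decrease $c$ so that (10) and $\Omega\le C\Pi$ imply $\Omega\le\varrho/2$. Estimate (10) also gives $|X|\le C\beta(C\Pi(t_0),0)<R$. By continuity, the solution never leaves the region considered.

(b) Take a point of $\mathcal S$, its unperturbed solution $(X,U)$, and a time $T$ with $\Pi(T)<c/2$. Lemma 1 does not use (5). We may therefore apply it with $\varrho$ exceeding by one the supremum of the history and of $\Omega$ on $[t_0,T]$.

The function $U$ is bounded, and continuous except possibly at $t_0$. By dominated convergence along almost everywhere convergent subsequences,

$$\int_{t_0}^T|U^{\delta'}(s)-U(s-D)|\,ds\to0\quad\text{as}\quad\int_{t_0}^T|\delta'(s)|\,ds\to0.$$

Let $R>\max\{\varrho,C\beta(Cc,0)\}$. By (11), there are a neighborhood of the chosen point and a positive bound in (9), at most $\varepsilon$, for which every perturbed solution keeps $\Omega<\varrho$ on $[t_0,T]$ and has $\Pi(T)<c$. Part (a) applies from time $T$. Finitely many such neighborhoods cover $\mathcal S$. Take the smallest bound and the largest radius. ∎

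## 3 A necessary and sufficient condition for analytic single-input systems

In this section $m=1$, the maps $f$ and $\kappa$ are time-invariant and real analytic near the origin, and $\nu$ is given by (6). Put

$$A=f_\xi(0,0),\quad B=f_u(0,0),\quad A_c=A+B\kappa'(0),\quad G=e^{AD}B.$$

The loop has a *positive delay margin* if there are $h_0\in(0,\min\{D,H\}]$, $c>0$ and $\beta_1\in\mathcal{KL}$ such that $\Pi(t)\le\beta_1(\Pi(0),t)$ whenever $\Pi(0)\le c$ and $\delta=\delta(t)$ is measurable with $|\delta|\le h_0$.

**Assumption 3.** The pair $(A_c,G)$ is controllable.

If $(A,B)$ is controllable, this holds for all $D$ outside a discrete set. Indeed, the Kalman determinant is analytic in $D$ and nonzero at $D=0$.

**Theorem 2.** *For an analytic, time-invariant, single-input loop satisfying Assumption 3, with the gauge (6), the following are equivalent.*

*(i) The loop (1)–(3) has a positive delay margin.*

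*(ii) Assumption 2 holds.*

*(iii) Inequality (8) holds for some $\eta>0$ and some positive definite $C^1$ function $V$ defined near the origin.*

For these loops, therefore, the hypothesis of Theorem 1 cannot be weakened. Moreover, tolerance of uniformly small perturbations implies tolerance of large perturbations with small moving average.

The proof uses $\delta$ as a control that makes $P$ track a given solution of (7). Let $\varphi_s$ be the flow of $F$. For $\sigma\in L^\infty(0,1)$ define

$$y_\xi(s)=\mathcal L_F\kappa(\varphi_{s-D}(\xi)),\qquad \Lambda_\xi\sigma=-\int_0^1e^{A_c(1-s)}G\,y_\xi(s)\sigma(s)\,ds.$$

**Lemma 5.** *There is $c_0>0$ such that, for all small $\xi$ and all $h>0$, the set $\{\Lambda_\xi\sigma:|\sigma|\le h\}$ contains the closed ball of radius $c_0h\nu(\xi)$ about the origin.*

**Proof.** By scaling, let $h=1$. The set is convex and compact, with support function

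$$b\mapsto\int_0^1|b^Te^{A_c(1-s)}G|\,|y_\xi(s)|\,ds.$$

If the claim fails, there are unit vectors $b_k\to b$ and small $\xi_k$ with $\nu(\xi_k)>0$ such that the functions $y_k=y_{\xi_k}/\nu(\xi_k)$ satisfy $\int_0^1|b_k^Te^{A_c(1-s)}G|\,|y_k|\,ds\to0$.

By (5) and (6), the $y_k$ are bounded in $C^N[0,1]$, and $\sum_{j=0}^{N-1}|y_k^{(j)}(0)|\ge e^{-LD}$. A subsequence thus converges in $C^{N-1}$ to a function that is not identically zero. Hence $b^Te^{A_c(1-s)}G$ vanishes on an interval, which contradicts Assumption 3. ∎

**Lemma 6.** *The following holds for all sufficiently small $h,\rho>0$, with $C$ independent of $h$, $\rho$ and $k$. Let $|\delta(t)|\le h$, $X(0)=\varphi_{-D}(\xi_0)$, and $U(\theta)=\kappa(\varphi_\theta(\xi_0))$ for $\theta<0$, so that $P(0)=\xi_0$. If $|P(j)|\le2\rho$ for $j=0,\dots,k$, then $\Omega<\varrho$ on $[0,k+1]$ and, with $\xi=P(k)$,*

$$\big|P(k+1)-\varphi_1(\xi)-\Lambda_\xi\delta(k+\cdot)\big|\le C(h+\rho)\,h\,\nu(\xi). \tag{22}$$

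**Proof.** See Appendix D. ∎

**Proof of Theorem 2.** Proposition 1(b) gives (iii)⇒(ii), and Theorem 1 gives (ii)⇒(i).

For (ii)⇒(iii) we use the converse theorem of [19]. Suppose the origin is strongly asymptotically stable for an upper semicontinuous inclusion $\dot Z\in\mathcal F(Z)$ with nonempty compact convex values. Then near the origin there is a smooth positive definite $V$ with $\nabla V(\xi)\zeta\le-V(\xi)$ for all $\zeta\in\mathcal F(\xi)$. Applied to (7), this gives (8).

Assume (i). Put $\vartheta=c_0e^{-3L}/4$ and $\eta=\vartheta h$. Here $h\le h_0$ and $\rho$ are small enough for Lemmas 5 and 6, and $L\eta\le1/2$. Let $Z$ solve (7) on $[0,T]$ with $|Z|\le\rho$. As in (15), $|\frac d{dt}\nu(Z)|\le2L\nu(Z)$. Gronwall's inequality then gives

$$|Z(k+1)-\varphi_1(Z(k))|\le e^{3L}\eta\,\nu(Z(k)).$$

Start the loop as in Lemma 6 with $\xi_0=Z(0)$. We choose $\delta$ on successive unit intervals so that

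$$|P(k)-Z(k)|\le\eta\,\nu(Z(k))\quad\text{for all integers }0\le k\le T. \tag{23}$$

This holds for $k=0$. Suppose it holds up to $k\le T-1$. Then $|P(j)|\le2\rho$ for $j\le k$, and $\frac12\nu(Z(k))\le\nu(P(k))\le\frac32\nu(Z(k))$. Therefore

$$|Z(k+1)-\varphi_1(P(k))|\le2e^{3L}\eta\,\nu(Z(k))\le c_0h\,\nu(P(k)).$$

By Lemma 5, we can choose $|\delta|\le h$ on $[k,k+1)$ with $\Lambda_{P(k)}\delta(k+\cdot)=Z(k+1)-\varphi_1(P(k))$. By (22),

$$|P(k+1)-Z(k+1)|\le C(h+\rho)\,h\,\nu(Z(k+1)).$$

If $h$ and $\rho$ are fixed so that $C(h+\rho)\le\vartheta$, this is (23) for $k+1$.

By (23), $|Z(k)|\le2|P(k)|\le C\Pi(k)$. Also $\Pi(0)\le C|Z(0)|$ and $|\dot Z|\le2L|Z|$. Hence (i) gives

$$|Z(t)|\le C\beta_1(C|Z(0)|,\lfloor t\rfloor)\quad\text{on }[0,T]$$

for small $Z(0)$. Solutions of (7) that start close enough to the origin thus never reach $|Z|=\rho$, and they obey a $\mathcal{KL}$ estimate. This is (ii). ∎

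## 4 Robustness to deterministic and stochastic perturbations for exponentially stabilized systems

For the designs considered in [1], the bound (9) need not hold on every window.

**Assumption 4.** There are $b,\lambda^*,r^*>0$ such that the solutions of $\dot Z=F(s,Z)$ satisfy $|Z(s)|\le b|Z(s_0)|e^{-\lambda^*(s-s_0)}$ whenever $s\ge s_0\ge0$ and $|Z(s_0)|\le r^*$.

**Theorem 3.** *Let Assumptions 1 and 4 hold, and let $D,H>0$ and $0<\lambda<\lambda^*$. There are $C,M^*,c>0$ such that, if $\delta$ has an envelope $\gamma$ of radius $R$, every solution satisfies*

$$\Pi(t)\le C\,\Pi(t_0)\exp\Big(-\lambda(t-t_0)+M^*\int_{t_0}^t\gamma(s)\,ds\Big) \tag{24}$$

*on each interval $[t_0,T]$ on which the right-hand side is smaller than $\min\{c,R\}$. One can take $c=\infty$ if $f$ and $\kappa(t,\cdot)$ are globally Lipschitz uniformly in $t$, $|\partial_t\kappa|\le C|\xi|$ everywhere, and $r^*=\infty$.*

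Small solutions therefore converge exponentially whenever $\limsup_{t\to\infty}t^{-1}\int_{t_0}^t\gamma<\lambda/M^*$. This includes envelopes that are small, integrable, vanishing at infinity, or eventually small in moving average. The four conditions of [1, Theorems 2 and 3] thus extend to nonlinear plants and state-dependent perturbations, without their rate terms.

**Corollary 1.** *In Theorem 3, let $\delta$ be random. Suppose that it almost surely has as envelope, of a fixed radius $R$, a measurable strictly stationary process $\gamma$ with values in $[0,H]$ and mean $\bar\gamma$.*

*(a) With probability at least $1-2M^*\bar\gamma/\lambda$, all solutions with $Ce^{\lambda/2}\Pi(t_0)<\min\{c,R\}$ satisfy $\Pi(t)\le Ce^{\lambda/2}\Pi(t_0)e^{-\lambda(t-t_0)/2}$.*

*(b) If $\gamma$ is ergodic and $0<\lambda'<\lambda-M^*\bar\gamma$, there is an almost surely finite random variable $C'$ such that all solutions with $C'\Pi(t_0)<\min\{c,R\}$ satisfy $\Pi(t)\le C'\Pi(t_0)e^{-\lambda'(t-t_0)}$.*

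No Markov property or path regularity is needed. The corollary applies, for instance, to stationary low-pass filtered white noise, clipped to the admissible range. Such noise is a case raised in the conclusions of [1].

**Proof of Theorem 3.** Decrease $r^*$ so that $br^*<\varrho$. Let $V$ and $\ell$ be as in Appendix C, and put $W=V(t+D,P)+w$. Note that $\lambda<\lambda^*\le L<a$ and $v\le L|P|\le LV$. As long as $\Omega<r^*$ and $|X|<R$, (C.1) and (18) give, for $t\ge t_1$,

$$\dot W\le-\lambda W+(\ell+1)|d|\le(-\lambda+M^*\gamma)W,\qquad M^*=(\ell+1)LM.$$

Integrating, and using (16), (17) and $|P|\le V\le b|P|$, we obtain (24). Choose $c$ so that $\Pi\le c$ implies $\Omega\le r^*/2$. By continuity, the two restrictions then persist on $[t_0,T]$. In the global case take $\nu(\xi)=|\xi|$ and omit the modification. ∎

**Proof of Corollary 1.** The sequence $\zeta_k=\int_{t_0+k}^{t_0+k+1}\gamma$ is nonnegative and stationary, with mean $\bar\gamma$. The maximal ergodic inequality [20] states that

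$$\Pr\Big\{\sup_{j\ge1}\frac1j\sum_{k=0}^{j-1}\zeta_k>\alpha\Big\}\le\frac{\bar\gamma}{\alpha}.$$

Take $\alpha=\lambda/(2M^*)$. Outside this event $M^*\int_{t_0}^t\gamma\le\lambda(1+t-t_0)/2$ for all $t\ge t_0$, and (24) gives (a). Under ergodicity, Birkhoff's theorem gives $t^{-1}\int_{t_0}^t\gamma\to\bar\gamma$ almost surely, and (24) gives (b). ∎

## 5 Examples

### 5.1 A plant that cannot be stabilized exponentially

Consider

$$\dot X_1=X_1X_2,\qquad \dot X_2=U^\delta.$$

Since $X_1(t)=X_1(t_0)\exp\int_{t_0}^tX_2$, a nonzero $X_1$ cannot converge to zero if $X_2$ is integrable. No feedback therefore meets the assumptions of [1].

Take $\kappa(\xi)=-\xi_2-\xi_1^2-2\xi_1^2\xi_2$. With $z=\xi_2+\xi_1^2$, the delay-free loop is

$$\dot\xi_1=-\xi_1^3+\xi_1z,\qquad\dot z=-z,$$

which is globally asymptotically stable. Near the origin $\nu=|F|\le C(|\xi_1|^3+|z|)$. For small $\eta$, the function $V=|\xi_1|+|z|$ satisfies $\dot V\le-\frac14(|\xi_1|^3+|z|)\le-V^3/16$ along (7) near the origin. Under (9), Theorem 1(a) gives, for small initial conditions,

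$$\Pi(t)\le\frac{C\,\Pi(t_0)}{\sqrt{1+\Pi(t_0)^2(t-t_0)}}.$$

With $H=11$, this covers $\delta=\chi(t)+\sqrt{|X_2|}$, where $\chi=10$ on the intervals $[k,k+\varepsilon/20]$, $k\in\mathbb N$, and $\chi=0$ elsewhere. The plant is forward complete, so Theorem 1(b) applies to every compact set of initial conditions with continuous histories.

### 5.2 An oscillator with nonlinear stiffness and damping feedback

Consider

$$\dot X_1=X_2,\qquad\dot X_2=-X_1+U^\delta,\qquad\kappa(\xi)=-\xi_1^k-\xi_2^l,$$

where $k,l$ are positive integers and $l$ is odd. The energy $E=\frac12|\xi|^2+\xi_1^{k+1}/(k+1)$ satisfies $\mathcal L_FE=-\xi_2^{l+1}$. By LaSalle's principle, the delay-free loop is always asymptotically stable. The matrix $A_c$ has nonreal eigenvalues and $G\ne0$, so Assumption 3 holds for all $D$.

We claim that, for every $D>0$, *the delay margin is positive if and only if $k\ge l$.*

If $l=1$, then $A_c$ is Hurwitz and Proposition 1(a) applies. If $k\ge l\ge3$, then $\nu\le C|\xi|^l$. For small $\mu>0$, Young's inequality shows that $V=E+\mu\xi_1^l\xi_2$ satisfies, near the origin and for some $c>0$,

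$$\mathcal L_FV=-\xi_2^{l+1}-\mu\xi_1^{l+1}+\mu l\xi_1^{l-1}\xi_2^2+O(|\xi|^{2l})\le-c|\xi|^{l+1}.$$

Since $|\nabla V|\le C|\xi|$, inequality (8) holds.

Now let $k<l$. Then $\mathcal L_F^j\kappa=-Q_j+O(|\xi|^{k+1})$, where $Q_j$ is the $j$th derivative of $\xi_1^k$ along $\dot\xi=A_c\xi$. Along each nonzero solution of this linear system, $\xi_1^k$ is analytic and nonconstant. So the homogeneous polynomials $Q_j$, $j\ge1$, have no common zero on the unit circle, and by compactness finitely many of them have none. Hence $\nu\ge c|\xi|^k$ near the origin.

For any $\eta>0$, the disturbance $\eta\nu\nabla E^T/|\nabla E|$ then gives $\dot E\ge c'\eta|\xi|^{k+1}-|\xi|^{l+1}>0$ for small $\xi\neq0$. Assumption 2 fails, and by Theorem 2 the margin is zero.

## 6 Conclusions

Delay-robustness of predictor feedback requires neither a slow perturbation, nor a uniformly small one, nor exponential stability. A bounded perturbation of small moving average is tolerated whenever the delay-free loop withstands disturbances proportional to a gauge of its control rate.

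We have proved necessity of this condition only in the setting of Section 3, where the margin refers to all measurable perturbations. Necessity without controllability is not settled here. Neither is the effect of random perturbations that violate (9) on non-exponential designs.

## Appendix A. Proof of Lemma 1

Let $U$ be continuous for $t\ge t_0$, with the given history, and define $X$ and $p_t$ by (1) and (3). The curves $X(s)$ and $p_t(s-D)$ agree at $s=t$, and their inputs differ by $\tilde u(s)$. The curves $p_{t+h}$ and $p_t$ solve the same equation on $[t+h-D,t+h]$. Two applications of Gronwall's inequality give, for $h>0$,

$$|P(t+h)-p_t(t+h)|\le e^{LD}|X(t+h)-p_t(t+h-D)|\le Le^{L(D+h)}\int_t^{t+h}|\tilde u|\,ds.$$

Since $p_t(t+h)=P(t)+\int_t^{t+h}f(p_t,U)\,ds$, the function $P$ is locally Lipschitz and $|\dot P-f(P,U)|\le Le^{LD}|\tilde u|$. Under (2), this is (12).

For almost every $t$, $X(t+h)-p_t(t+h-D)$ equals $h$ times the bracket in (13), up to $o(h)$. Differentiable dependence on initial values then gives (13).

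For two inputs $U,U'$, let $\psi(t)=\sup_{[t_0,t]}|U-U'|$, and let $\Delta$ be the parenthesis on the right of (11). Write $(U')^{\delta'}-U^\delta=(U'-U)^{\delta'}+(U^{\delta'}-U^\delta)$. Gronwall's inequality in (1), and then in (3), gives

$$\max_{t-D\le\theta\le t}|p_t(\theta)-p'_t(\theta)|\le C_T\Big(\Delta+\int_{t_0}^t\psi(s)\,ds\Big).$$

With $\Delta=0$, this shows that an iterate of the map $U\mapsto\kappa(\cdot+D,P)$ is a contraction on the continuous functions on $[t_0,t_0+T]$. Existence and uniqueness follow. For two solutions, $|U-U'|\le L|P-P'|$, and one more application of Gronwall's inequality gives (11). The bound $\Omega\le C\Pi$ follows from (2) and (3). ∎

Suppose now that $\delta(t,\xi)$ is continuous in $\xi$, that the history is continuous, and that it matches the value (2) at $t_0$. Let $\pi_R$ be the projection on the ball of radius $R$. Map a continuous curve $x$ on $[t_0,t_0+1]$ to the component $X$ of the solution with signal $\delta(t,\pi_Rx(t))$. This map is continuous by (11) and dominated convergence. Its range is bounded and equi-Lipschitz, so it has a fixed point by Schauder's theorem.

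Repeating on successive intervals gives a global solution of the modified system. Under the hypotheses of Theorem 1, the proof of that theorem shows that the projections are never active.

## Appendix B. Proof of Lemma 2

Estimate (16) follows from (11), with the zero solution as the first solution, and from (12).

Fix $t\ge t_1$ and put $I=\int_{t-2\tau}^t|d|\,ds$, so that $I\le e^{2a\tau}w(t)$. Apply Gronwall's inequality backward to (12) and (15). On $[t-2\tau,t]$ this gives

$$|P(s)|\le C(|P(t)|+I),\qquad v(s)\le C(v(t)+I).$$

We have $|U|\le L|P|$, and $X(t)$ is obtained by solving (3) backward from $P(t)$. So the first bound gives (17).

The second bound and (15) give $\int_{t-2\tau}^t|\dot U|\,ds\le C(v(t)+I)$. For $s\in[t-\tau,t]$, all arguments of $U$ in $\tilde u(s)$ lie in $[t-2\tau,t]$. Hence

$$|d(s)|\le C|\tilde u(s)|\le C(v(t)+I)\quad\text{on }[t-\tau,t].$$

Using (15) again, $|\dot U|\le C(v(t)+I)$ almost everywhere on $[t-\tau,t]$. Each $\tilde u_i(t)$ is an increment of $U_i$ over a subinterval of $[t-\tau,t]$ of length $|\delta_i(t)|$. Therefore $|\tilde u(t)|\le C\gamma(t)(v(t)+I)$, and (12) gives (18). ∎

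## Appendix C. Proof of Proposition 1

(a) The hypothesis is Assumption 4. We work with the modified system, take $br^*<\varrho$, and use a Lyapunov function of Yoshizawa type [21]. For $0<\lambda<\lambda^*$, choose $T_0>0$ with $be^{-(\lambda^*-\lambda)T_0}\le1$. Let $\varphi(\cdot\,;s,\xi)$ be the delay-free solution through $(s,\xi)$, and put

$$V(s,\xi)=\max_{0\le\sigma\le T_0}e^{\lambda\sigma}|\varphi(s+\sigma;s,\xi)|.$$

This function is locally Lipschitz, with Lipschitz constant $\ell=e^{(\lambda+L)T_0}$ in $\xi$. For $|\xi|\le r^*$ the maximum equals the supremum over all $\sigma\ge0$. Hence $|\xi|\le V(s,\xi)\le b|\xi|$ and $V(s+h,\varphi(s+h;s,\xi))\le e^{-\lambda h}V(s,\xi)$. Along any absolutely continuous $Z$ with $|Z|\le r^*$, it follows that

$$\dot V\le-\lambda V+\ell\,|\dot Z-F(s,Z)|. \tag{C.1}$$

Since $\nu\le LV$, Assumption 2 holds with $\eta=\lambda/(2\ell L)$, $r=r^*/(2b)$ and $\beta(s,t)=bse^{-\lambda t/2}$.

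(b) Along (7), $\dot V\le\nabla VF+\eta|\nabla V|\nu$. The right-hand side is continuous and negative definite, so the usual Lyapunov argument [16, Theorem 4.9] gives the estimate.

(c) By the center manifold theorem [16, Section 8.1], there are local $C^1$ coordinates $(x,z)\in\mathbb R\times\mathbb R^{n-1}$ in which the delay-free loop reads

$$\dot x=g(x)+N_1(x,z),\qquad\dot z=A_sz+N_2(x,z).$$

Here $A_s$ is Hurwitz and $|N_i|=o(1)|z|$ as $(x,z)\to0$. The set $z=0$ is locally invariant, so asymptotic stability forces $xg(x)<0$ for small $x\ne0$.

Choose a quadratic norm $\|\cdot\|$ in which $\dot z=A_sz$ contracts at a rate $2\mu>0$. In these coordinates the disturbance in (7) is at most $C\eta(|g(x)|+\|z\|)$. For small $\eta$, the function $V=|x|+\|z\|$ therefore satisfies $\dot V\le-\frac12(|g(x)|+\mu\|z\|)$ near the origin. We conclude as in (b). ∎

## Appendix D. Proof of Lemma 6

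By time invariance, we may regard the solution as started at $t_0=-2\tau$ on the unperturbed trajectory $P(t)=\varphi_t(\xi_0)$, with $\delta=0$ for $t<0$. Then $t_1=0$, $d=0$ for $t<0$, and $w(0)=0$.

Let $h\le\min\{D,H,1/(20LM)\}$. Apply Lemma 3 with $q=1/2$ and $\gamma\equiv h$, so that $t^*=0$. Together with (18), (15) and (12), it gives, as long as $|P|<\varrho$,

$$w\le v,\qquad|d|\le2Mhv,\qquad|\dot v|\le2Lv,\qquad|\dot P|\le2L|P|.$$

By (17), $\Pi$ and $\Omega$ are then $O(\rho)$ up to time $k+1$. For small $\rho$, continuity shows that $\Omega<\varrho$ on all of $[0,k+1]$.

On $[k-\tau,k+1]$ we have $v=O(\nu(\xi))$ and $d=O(h\nu(\xi))$. By Gronwall's inequality, $\zeta(t)=P(t)-\varphi_{t-k}(\xi)$ is $O(h\nu(\xi))$ there.

Let $t\in[k,k+1]$ and $|\theta-(t-D)|\le h$. Since $\mathcal L_F\kappa$ is Lipschitz and $|\mathcal L_F^2\kappa|\le C\nu$,

$$\dot U(\theta)=\mathcal L_F\kappa(P(\theta))+O(|d(\theta)|)=y_\xi(t-k)+O(h\nu(\xi)).$$

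Integrating, we get $\tilde u(t)=-\delta(t)y_\xi(t-k)+O(h^2\nu(\xi))$.

By (13), $d=(G+O(\rho))\tilde u$. Also $F(P)-F(\varphi_{t-k}(\xi))=(A_c+O(\rho))\zeta$. Consequently

$$\dot\zeta=A_c\zeta-G\,y_\xi(t-k)\,\delta(t)+O\big((h+\rho)h\,\nu(\xi)\big),\qquad\zeta(k)=0.$$

Variation of constants gives (22). ∎
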